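# A Short Proof of the Consistency Bound for Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Vito, Rosasco, Caponnetto, De Giovannini and Odone obtained a risk bound for regularized least squares by viewing the algorithm as a discretized inverse problem. Their proof uses operator perturbation, the spectral theorem and Yurinsky's inequality in Hilbert spaces. We give a proof of about one page that needs none of these tools and quotes no concentration inequality. The analytic step subtracts two normal equations, and the probabilistic step replaces a random vector by a coin toss. The resulting bound is two-sided, holds for all values of the regularization parameter at once, and has smaller constants than the original theorem.

**Keywords:** Statistical Learning, Tikhonov Regularization, Concentration, Consistency.

## 1. Introduction

A learning algorithm sees finitely many examples but is judged on the distribution that produced them. For the square loss, De Vito et al. (2005) described this gap as the discretization error of a linear inverse problem. Their main result[^1] bounds the square root of the excess risk of regularized least squares by the residual of the exact Tikhonov solution plus an explicit sample error. The bound holds on an event that does not depend on the regularization parameter, so it gives consistency even when the parameter is chosen from the data.

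Here we prove that theorem using nothing beyond basic Hilbert space geometry and the inequalities of Jensen and Markov. Three observations make this possible. First, testing the exact and the empirical normal equations against the difference of their solutions gives the required stability estimate directly. Second, if the output is treated as one more feature, a single number measures all the sampling noise. Third, a bounded random vector, centered or not, can be rounded to a two-valued scalar, which controls this number in a few lines.

Several ingredients have predecessors. The separation of a deterministic estimate from a parameter-free noise estimate is that of De Vito et al. (2005). Comparing optimality conditions is a familiar way to prove stability of kernel methods (Zhang, 2003; Steinwart and Christmann, 2008, Chapter 5), and our use of it resembles the treatment of quadrature errors in finite elements (Strang, 1972). Rounding to two points and the scalar exponential bound go back to Hoeffding (1963), and the use of the hyperbolic cosine of the norm is due to Pinelis (1994). The result closest to our Lemma 5 is Lemma 6 of Juškevičius and Šileikis (2026), a two-point comparison for centered vectors and a wider class of test functions. For the hyperbolic cosine, their affine majorant is equivalent to our Jensen step. Our contribution is the short route to the full theorem.

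Sections 2 and 3 fix the notation and recall the normal equations, and Section 4 defines the noise. Section 5 states the results and compares the argument with earlier ones. Section 6 concludes, and Appendix A contains the proofs.

## 2. The Learning Problem

Let $X$ be a measurable space and $\rho$ a probability measure on $X\times[-M,M]$, with marginal $\nu$ on $X$ and regression function $g(x)=\mathbb E[y\mid x]$. The training set $\mathbf z=((x_1,y_1),\dots,(x_\ell,y_\ell))$ consists of independent draws from $\rho$, and $\rho_{\mathbf z}$ is its empirical measure. We write $\mu[\phi]$ for $\int\phi\,d\mu$, so the expected risk is $I[f]=\rho[(y-f)^2]$.

The hypothesis space $\mathcal H$ is a real separable reproducing kernel Hilbert space of measurable functions on $X$, with bounded kernel:

$$f(x)=\langle f,K_x\rangle_{\mathcal H},\qquad \kappa=\sup_{x\in X}\|K_x\|_{\mathcal H}<\infty .$$

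This includes the setting of De Vito et al. (2005), where $X\subset\mathbb R^n$ is compact, the kernel is continuous and $\nu$ has full support. We take $M,\kappa>0$, since otherwise all the errors below vanish.

Let $\|\cdot\|_\nu$ be the norm of $L^2(X,\nu)$ and $P$ the orthogonal projection onto the closure of $\mathcal H$ in that space. We omit the symbol $A$ that De Vito et al. use for the inclusion of $\mathcal H$ in $L^2(X,\nu)$. For $f\in\mathcal H$, the functions $y-g$, $g-Pg$ and $Pg-f$ are mutually orthogonal in $L^2(\rho)$, whence

$$I[f]-\inf_{\mathcal H}I=\|f-Pg\|_\nu^2 . \tag{1}$$

The infimum need not be attained.

## 3. Tikhonov Regularization in Weak Form

Let $\lambda>0$ and let $\mu$ be either $\rho$ or $\rho_{\mathbf z}$. The form $B(f,h)=\mu[fh]+\lambda\langle f,h\rangle_{\mathcal H}$ is an equivalent scalar product on $\mathcal H$. By the Riesz theorem, a unique $f_\mu\in\mathcal H$ satisfies $B(f_\mu,h)=\mu[yh]$ for all $h$, that is,

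$$\mu[(y-f_\mu)h]=\lambda\langle f_\mu,h\rangle_{\mathcal H}\qquad\text{for all }h\in\mathcal H. \tag{2}$$

The Tikhonov functional $\mu[(y-f)^2]+\lambda\|f\|_{\mathcal H}^2$ equals $B(f-f_\mu,f-f_\mu)$ plus a constant, so $f_\mu$ is its unique minimizer. For $\mu=\rho_{\mathbf z}$ this is the regularized least squares estimator $f_{\mathbf z}^\lambda$. For $\mu=\rho$ it is the exact regularized solution $f^\lambda$.

## 4. Sampling as a Single Noise Term

The measure enters (2) only through integrals of products $(y-f)h$. All these products are linear functionals of one vector,

$$\xi(x,y)=\Big(\frac yM,\frac{K_x}{\kappa}\Big)\otimes\frac{K_x}{\kappa}\ \in\ (\mathbb R\oplus\mathcal H)\otimes\mathcal H,\qquad \|\xi(x,y)\|\le\sqrt2 .$$

Indeed, the rule $\langle u\otimes v,u'\otimes v'\rangle=\langle u,u'\rangle\langle v,v'\rangle$ gives

$$(y-f(x))\,h(x)=\big\langle (M,-\kappa f)\otimes\kappa h,\ \xi(x,y)\big\rangle .$$

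Once an orthonormal basis of $\mathcal H$ is fixed, $\xi$ is a square summable array of measurable functions, and its mean is taken entry by entry. We define the *noise level* of the training set as

$$\delta(\mathbf z)=\big\|\rho_{\mathbf z}[\xi]-\rho[\xi]\big\| .$$

This is a maximum mean discrepancy in the sense of Gretton et al. (2012), and it does not involve $\lambda$. By the Cauchy–Schwarz inequality, for every $\mathbf z$ and all $f,h\in\mathcal H$,

$$(\rho_{\mathbf z}-\rho)[(y-f)h]\le\delta(\mathbf z)\,\kappa\|h\|_{\mathcal H}\sqrt{M^2+\kappa^2\|f\|_{\mathcal H}^2}. \tag{3}$$

In particular, $f$ and $h$ may depend on $\mathbf z$.

## 5. Stability, Noise and Consistency

We first bound the effect of a given noise level on the solution, and then estimate the noise level of a random sample.

### 5.1 Stability of the Regularized Solution

**Theorem 1** *For every training set $\mathbf z$ and every $\lambda>0$,*

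$$\|f_{\mathbf z}^\lambda-f^\lambda\|_\nu\le\frac{M\kappa}{2\sqrt\lambda}\sqrt{1+\frac{\kappa^2}{4\lambda}}\;\delta(\mathbf z).$$

The proof evaluates the noise at the empirical solution $f_{\mathbf z}^\lambda$. This choice makes the norm of $L^2(X,\nu)$ appear directly, so no empirical norm has to be compared with it.

### 5.2 Size of the Noise and of the Approximation Error

**Theorem 2** *For $0<\eta<1$, with probability greater than $1-\eta$,*

$$\delta(\mathbf z)\le2\sqrt{\frac{\log(2/\eta)}{\ell}} .$$

The remaining term does not depend on the sample, and its convergence is classical.

**Proposition 3** *As $\lambda\to0^+$, $\|f^\lambda-Pg\|_\nu\to0$.*

### 5.3 The Risk Bound and the Choice of the Parameter

Set

$$S(\lambda,\ell,\eta)=M\kappa\sqrt{\Big(1+\frac{\kappa^2}{4\lambda}\Big)\frac{\log(2/\eta)}{\lambda\ell}},\qquad \psi(t)=\frac12\Big(t+\sqrt{t^2+4t}\Big).$$

**Theorem 4** *Let $0<\eta<1$ and $\ell\ge1$. With probability greater than $1-\eta$, simultaneously for all $\lambda>0$,*

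$$\Big|\sqrt{I[f_{\mathbf z}^\lambda]-\inf_{\mathcal H}I}-\|f^\lambda-Pg\|_\nu\Big|\le S(\lambda,\ell,\eta), \tag{4}$$

*and in particular*

$$I[f_{\mathbf z}^\lambda]-\inf_{\mathcal H}I\le\left[\Big(\frac{M\kappa}{2\sqrt\lambda}+\frac{M\kappa^2}{4\lambda}\Big)\,\psi\Big(\frac8\ell\log\frac4\eta\Big)+\|f^\lambda-Pg\|_\nu\right]^2. \tag{5}$$

*Suppose that a measurable parameter choice $\lambda_\ell=\lambda(\ell,\mathbf z)>0$ satisfies $\lambda_\ell\to0$ and $\sqrt\ell\,\lambda_\ell\to\infty$ in probability. Then, for every $\epsilon>0$,*

$$\lim_{\ell\to\infty}\mathbf P\Big[I[f_{\mathbf z}^{\lambda_\ell}]-\inf_{\mathcal H}I\ge\epsilon\Big]=0 .$$

*This applies whenever $\lambda_\ell$ is of order $\ell^{-b}$ with $0<b<\frac12$.*

Inequality (5) and the last assertion form the theorem of De Vito et al. (2005).[^2] The sample error in (4) is smaller than that in (5) by a factor of at least $\sqrt2$. Those authors also write their sample error, for small $\lambda$ and large $\ell$, as $M\kappa^2\sqrt{\log(4/\eta)/(2\lambda^2\ell)}$ plus a remainder of lower order. For $\lambda\le\kappa^2/4$ we have $S\le M\kappa^2\sqrt{\log(2/\eta)/(2\lambda^2\ell)}$, so this form holds with no remainder.

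Table 1 compares the two arguments.

| Step | De Vito et al. (2005) | This paper |
|---|---|---|
| Setup | inclusion and sampling operators, their adjoints | normal equation (2) |
| Stability | resolvent identity, polar decomposition, spectral theorem | one subtraction and $2ab\le a^2+b^2$ |
| Noise | two noise levels and a union bound | one noise level |
| Concentration | Yurinsky (1995), quoted and then inverted | rounding to a coin, proved in full |
| Approximation | spectral measure, dominated convergence | minimality of $f^\lambda$ |

*Table 1: The tools used at each step of the two proofs.*

Later work offers other short arguments. Yurinsky's inequality can be replaced by a Hilbert space Hoeffding inequality, as in Rosasco et al. (2010), or by McDiarmid's inequality and a variance computation, as in Bach (2009, Proposition 12). Either replacement still imports a concentration theorem and leaves the operator part of the proof as it was.

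Smale and Zhou (2007) give a brief proof of a bound of order $1/(\lambda\sqrt\ell)$ in the norm of $\mathcal H$. They apply a Hilbert space Bennett inequality to $(y-f^\lambda(x))K_x$. Their event therefore depends on $\lambda$, and that bound does not give the constants of (5).

The elementary analysis of Mourtada and Rosasco (2022) uses exchangeability, the Sherman–Morrison identity and operator convexity. It gives better rates, but in expectation, for a fixed $\lambda$ and for a well-specified model.

## 6. Conclusions

The consistency bound for regularized least squares follows from one identity between the normal equations and one exponential estimate for a coin toss. The proof needs no topology on the input space and no assumption on the support of $\nu$.

We have not improved the order of the bound in $\lambda$ and $\ell$. Finer estimates are known, notably those based on the effective dimension (Caponnetto and De Vito, 2007). It would be interesting to obtain them, with high probability and uniformly in $\lambda$, by an equally short argument.

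## Appendix A. Proofs

**Proof** [of Theorem 1] Put $f=f_{\mathbf z}^\lambda$ and $h=f_{\mathbf z}^\lambda-f^\lambda$. Since $(y-f)f\le y^2/4$, the empirical equation (2) tested against $f$ gives

$$\lambda\|f\|_{\mathcal H}^2=\rho_{\mathbf z}[(y-f)f]\le M^2/4. \tag{6}$$

Testing the empirical and the exact equation against $h$, and using $y-f=(y-f^\lambda)-h$ in the latter, we get

$$\rho_{\mathbf z}[(y-f)h]=\lambda\langle f,h\rangle_{\mathcal H},\qquad \rho[(y-f)h]=\lambda\langle f^\lambda,h\rangle_{\mathcal H}-\|h\|_\nu^2 .$$

Subtraction yields

$$(\rho_{\mathbf z}-\rho)[(y-f)h]=\lambda\|h\|_{\mathcal H}^2+\|h\|_\nu^2\ \ge\ 2\sqrt\lambda\,\|h\|_{\mathcal H}\|h\|_\nu . \tag{7}$$

By (3) and (6), the left side is at most $\delta(\mathbf z)\,M\kappa\,\|h\|_{\mathcal H}\sqrt{1+\kappa^2/(4\lambda)}$. If $h=0$ the claim is trivial. Otherwise, divide by $2\sqrt\lambda\,\|h\|_{\mathcal H}$. ∎

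The noise estimate rests on the following vector form of Hoeffding's lemma. The vector need not be centered, which saves the usual factor of two in its radius.

**Lemma 5** *Let $\zeta$ be a random vector in a nonzero real separable Hilbert space, with $\|\zeta\|\le c$ for some $c>0$. For every fixed vector $v$,*

$$\mathbb E\cosh\|v+\zeta\|\le e^{c^2/2}\cosh\|v+\mathbb E\zeta\| .$$

**Proof** Write $v=ru$ with $r\ge0$ and $\|u\|=1$. Given $\zeta$, toss a coin $\tau$ that equals $\pm c$ with probabilities $\frac12(1\pm\langle u,\zeta\rangle/c)$. Then $\mathbb E[\tau\mid\zeta]=\langle u,\zeta\rangle$, so

$$\|v+\zeta\|^2\le r^2+2r\langle u,\zeta\rangle+c^2=\mathbb E[(r+\tau)^2\mid\zeta].$$

The function $\cosh\sqrt t=\sum_k t^k/(2k)!$ is increasing and convex on $[0,\infty)$. Hence Jensen's inequality gives

$$\mathbb E\cosh\|v+\zeta\|\le\mathbb E\cosh(r+\tau).$$

Since $\tau^2=c^2$, the function $\varphi(s)=\log\mathbb Ee^{s\tau}$ satisfies $\varphi''=c^2-(\varphi')^2\le c^2$. Also $\varphi(0)=0$ and $\varphi'(0)=\mathbb E\tau$. Thus $\mathbb Ee^{\pm\tau}\le e^{\pm\mathbb E\tau+c^2/2}$, and

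$$\mathbb E\cosh(r+\tau)\le e^{c^2/2}\cosh(r+\mathbb E\tau).$$

Finally, $|r+\mathbb E\tau|=|\langle u,v+\mathbb E\zeta\rangle|\le\|v+\mathbb E\zeta\|$. ∎

**Proof** [of Theorem 2] The vectors $\xi_i=\xi(x_i,y_i)$ are independent, with mean $m=\rho[\xi]$ and norm at most $R=\sqrt2$. Let $W_k=\sum_{i\le k}(\xi_i-m)$, so that $W_0=0$ and $\|W_\ell\|=\ell\,\delta(\mathbf z)$. For $s>0$, condition on $\xi_1,\dots,\xi_{k-1}$ and apply Lemma 5 with $v=s(W_{k-1}-m)$ and $\zeta=s\xi_k$. This gives

$$\mathbb E\cosh\|sW_k\|\le e^{s^2R^2/2}\,\mathbb E\cosh\|sW_{k-1}\| .$$

Given $t>0$, iterate this estimate and use Markov's inequality with $s=t/R^2$:

$$\mathbf P\big[\|W_\ell\|\ge\ell t\big]\le\frac{e^{\ell s^2R^2/2}}{\cosh(s\ell t)}<2e^{-\ell t^2/(2R^2)} . \tag{8}$$

The right side equals $\eta$ for $t=2\sqrt{\log(2/\eta)/\ell}$. ∎

**Proof** [of Proposition 3] We use the standard comparison argument. For each $f\in\mathcal H$, minimality gives $I[f^\lambda]\le I[f]+\lambda\|f\|_{\mathcal H}^2$. Hence $\limsup_{\lambda\to0^+}I[f^\lambda]\le\inf_{\mathcal H}I$, and (1) gives the claim. ∎

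**Proof** [of Theorem 4] By (1) and the triangle inequality, the left side of (4) is at most $\|f_{\mathbf z}^\lambda-f^\lambda\|_\nu$. On the event of Theorem 2, Theorem 1 bounds this by $S(\lambda,\ell,\eta)$ for every $\lambda>0$, which proves (4).

With $p=M\kappa/(2\sqrt\lambda)$ and $q=M\kappa^2/(4\lambda)$, the inequality $\sqrt t\le\psi(t)$ gives

$$S=\sqrt{p^2+q^2}\,\sqrt{\frac4\ell\log\frac2\eta}\le\frac{p+q}{\sqrt2}\,\psi\Big(\frac8\ell\log\frac4\eta\Big),$$

and (5) follows.

For consistency, fix $\eta$. By the hypotheses on $\lambda_\ell$ and Proposition 3, both $S(\lambda_\ell,\ell,\eta)$ and $\|f^{\lambda_\ell}-Pg\|_\nu$ tend to zero in probability. Since (4) holds for all $\lambda$ on one event, it applies to $\lambda_\ell$. Therefore $\limsup_\ell\mathbf P\big[I[f_{\mathbf z}^{\lambda_\ell}]-\inf_{\mathcal H}I\ge\epsilon\big]\le\eta$, and $\eta$ is arbitrary. ∎

**Remark** The same lines also give the intermediate Theorems 1 and 2 of De Vito et al. (2005). Let $\delta_1$ be the norm of $(\rho_{\mathbf z}-\rho)[yK_x]$ and $\delta_2$ the operator norm of $(\rho_{\mathbf z}-\rho)[K_x\otimes K_x]$. The left side of (7) is at most $(\delta_1+\delta_2\|f\|_{\mathcal H})\|h\|_{\mathcal H}$, so (6) gives $\|h\|_\nu\le\delta_1/(2\sqrt\lambda)+M\delta_2/(4\lambda)$. The operator norm is at most the tensor norm, so (8) applied to $yK_x$ and to $K_x\otimes K_x$ shows that, with probability greater than $1-\eta$,

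$$\max\Big\{\frac{\delta_1}{M\kappa},\frac{\delta_2}{\kappa^2}\Big\}\le\sqrt{\frac2\ell\log\frac4\eta}\le\frac12\,\psi\Big(\frac8\ell\log\frac4\eta\Big).$$

## References

F. Bach. High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844, 2009.

A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7(3):331–368, 2007.

E. De Vito, L. Rosasco, A. Caponnetto, U. De Giovannini, and F. Odone. Learning from examples as an inverse problem. *Journal of Machine Learning Research*, 6:883–904, 2005.

A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *Journal of Machine Learning Research*, 13:723–773, 2012.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

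T. Juškevičius and M. Šileikis. Concentration inequalities for vector-valued martingales. arXiv:2610.31449, 2026.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

L. Rosasco, M. Belkin, and E. De Vito. On learning with integral operators. *Journal of Machine Learning Research*, 11:905–934, 2010.

S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 26(2):153–172, 2007.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, New York, 2008.

G. Strang. Variational crimes in the finite element method. In A. K. Aziz, editor, *The Mathematical Foundations of the Finite Element Method with Applications to Partial Differential Equations*, pages 689–710. Academic Press, New York, 1972.

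V. Yurinsky. *Sums and Gaussian Vectors*. Lecture Notes in Mathematics 1617. Springer, Berlin, 1995.

T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6):1397–1437, 2003.

[^1]: Theorem 4 in the manuscript submitted in December 2004, whose numbering we use throughout.

[^2]: Their condition $\lambda=O(\ell^{-b})$ has to be read as prescribing the order of $\lambda$, because an upper bound alone does not imply consistency. Take $\nu$ uniform on $[0,1]$, $K(x,t)=\min(x,t)$, and $y$ a fair sign independent of $x$, so that $g=0$. For fixed $\ell$, as $\lambda\to0$ the estimator tends almost surely to the broken line through the origin and the data, continued as a constant after the last input. Its excess risk is at least $1/3$, so consistency fails when $\lambda_\ell$ decreases fast enough.
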